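# Null space gradient flows with changing active sets: global existence, finite length and convergence of the discrete scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the null space gradient flow of Feppon, Allaire and Dapogny for optimization in Hilbert spaces under finitely many equality and inequality constraints. The available analysis of this discontinuous flow assumes that a solution exists and that its set of saturated or violated constraints never changes. We remove both assumptions. We require only that, in the region considered, the gradients be bounded and Lipschitz, the objective be bounded from below, and the constraints be uniformly qualified. We first prove that global Filippov solutions exist. Any such solution has finite length and converges to a KKT point, provided a Kurdyka–Łojasiewicz inequality holds at one of its accumulation points. We then show that this conclusion survives errors in the velocity and in the choice of the active set, if they are bounded by a nonincreasing integrable tolerance. Under the same assumptions, it therefore holds for the explicit null space algorithm with nonincreasing steps that are square summable but not summable. A polynomial example shows that, for steps $n^{-\gamma}$, the threshold $\gamma=1/2$ for finite length is exact. The same example attains our discrete convergence rate up to a logarithm.

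**Keywords.** nonlinear constrained optimization, null space method, discontinuous gradient flows, Kurdyka–Łojasiewicz inequality.

**AMS Subject classifications.** 65K10, 90C30, 34A36, 37N40.

## 1. Introduction

Dynamical systems are a convenient source of algorithms for problems of the form

$$\min_{x\in V}J(x)\quad\text{s.t.}\quad g(x)=0,\quad h(x)\le 0,\tag{1.1}$$

where $V$ is a real Hilbert space and $J:V\to\mathbb R$, $g:V\to\mathbb R^p$, $h:V\to\mathbb R^q$ are of class $\mathcal C^1$. For equality constraints, Tanabe [23] followed the tangential gradient of $J$, and Yamashita [24] added a Gauss–Newton term which restores feasibility; see also [20]. Feppon, Allaire and Dapogny [9] extended this idea to inequality constraints with the *null space gradient flow*

$$\dot x=-\alpha_J\xi_J(x)-\alpha_C\xi_C(x),\qquad \alpha_J,\alpha_C>0.\tag{1.2}$$

Both directions depend on the set $\widetilde I(x)=\{i\mid h_i(x)\ge0\}$. The vector $-\xi_J$ is the projection of $-\nabla J$ onto the cone $\{\xi\mid \mathrm Dg\,\xi=0,\ \mathrm Dh_{\widetilde I}\,\xi\le0\}$. The vector $\xi_C$ is the least norm solution of $\mathrm Dg\,\xi=g$, $\mathrm Dh_{\widetilde I}\,\xi=h_{\widetilde I}$. The explicit discretization of (1.2) is used in shape and topology optimization [8].

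The main result about (1.2) is Proposition 5 of [9] (we follow the numbering of the preprint version). It states that the violation of the constraints decays exponentially, that $J$ decreases while the projected gradient dominates this violation, and that stationary points satisfy the Karush–Kuhn–Tucker (KKT) conditions. Besides constraint qualification, it assumes that a solution exists and that $\widetilde I(x(t))$ is constant. Remark 7 of [9] leaves open whether the trajectory converges and whether $\widetilde I(x(t))$ can oscillate forever. Remark 8 asserts without proof that the accumulation points of the constant step scheme are KKT points.

Later work has dealt with other settings, in finite dimension. For equality constraints, whose vector fields are continuous, Schechtman et al. [19] proved complexity bounds and Goyens and Feppon [11] a globally convergent line search. For inequality constraints, Muehlebach and Jordan [17, 18] introduced a related discontinuous flow and obtained convergence to the set of stationary points. In [17], the trajectory is assumed to exist, and it is shown to have a single limit when stationary points are isolated. Allibhoy and Cortés [1] designed a Lipschitz flow involving all the constraints. It converges to a single KKT point for analytic data, a bounded feasible set and a large enough gain. Shi and Wang [21] analyzed another decomposition method with an adaptive step rule. We know of no convergence theorem for (1.2), or for its discretization, that allows the active set to change.

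This article makes two contributions. Both rely on assumption (H) of Section 2.1: bounded Lipschitz gradients, a lower bound on $J$, and uniform constraint qualification.

First, we prove that (1.2) has global solutions in the sense of Filippov [10], and that the conclusions of [9] hold along all of them (Proposition 1). If a Kurdyka–Łojasiewicz (KL) inequality holds at one accumulation point, the trajectory has finite length and converges to a KKT point (Theorem 1). This holds for all $\alpha_J,\alpha_C>0$, and needs neither convexity, nor isolated KKT points, nor strict complementarity. If the limit is strictly complementary, the active set eventually stops changing (Proposition 3). Otherwise it may oscillate forever.

Second, we prove Theorem 1 for curves whose velocity and active set are correct only up to a nonincreasing tolerance $\epsilon(t)$. The theorem thus applies to the numerical scheme. With small nonincreasing steps $\tau_n$ such that $\sum\tau_n=\infty$, it gives

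$$\sum\tau_n^3<\infty\ \Longrightarrow\ \text{the KKT residual tends to }0,$$

$$\sum\tau_n^2<\infty\ \text{ and KL at an accumulation point}\ \Longrightarrow\ \sum\|x_{n+1}-x_n\|<\infty .$$

Finite length is unusual for a discontinuous scheme. Subgradient sequences, for instance, may have infinite length even when they converge [15]. For $\tau_n\sim n^{-\gamma}$ with $\gamma\le 1/2$, we show that it can fail here too. The same example disproves the above assertion about constant steps.

The main new ingredient is Lemma 3: the projections of one gradient onto the tangent spaces of different active sets cannot cancel each other. Hence, over a short time, the length of a trajectory is controlled by its displacement, however often the active set changes. This yields a Lyapunov functional whose error is quadratic in the tolerance, whereas $J$ itself has a linear error. Lemma 3 is close in spirit to known bounds for steepest descent curves [16] and for the polyhedral Skorokhod problem [6].

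Our other tools are borrowed. We use the evolution variational inequalities of gradient flow theory [2], the Łojasiewicz argument [14, 22], and the addition of the tail of a perturbation to the energy [13]. From a feasible initial point, (1.2) reduces to a projected gradient flow, for which existence and KL convergence are known; see [5, 12].

Section 2 defines the trajectories and proves their existence. Section 3 builds the Lyapunov functional, and Section 4 deduces the convergence theorem. Section 5 treats the discrete scheme. Section 6 presents the examples, and Section 7 concludes.

## 2. Generalized trajectories of the null space flow

We first introduce the vector field attached to each index set. We then define exact and approximate trajectories, and prove global existence.

### 2.1. Notations and assumptions

Let $\Omega$ be the feasible set of (1.1), and let $v(x)=\max_{i,j}\{0,|g_j(x)|,h_i(x)\}$ be the violation of the constraints. We set $\widetilde I_\delta(x)=\{i\mid h_i(x)\ge-\delta\}$, $C=(g,h)$ and $C_I=(g,h_I)$. The Hilbertian transpose is denoted by $\mathcal T$, and $\Pi_I(x)$ is the orthogonal projection onto $\operatorname{Ker}\mathrm DC_I(x)$. The constraints are *qualified* at $x$ if $\mathrm DC_{\widetilde I(x)}(x)$ is onto.

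Wherever $\mathrm DC_I$ is onto, define

$$\Lambda_I=\operatorname*{arg\,min}_{\Lambda=(\lambda,\mu)\in\mathbb R^p\times\mathbb R_+^I}\|\nabla J+\mathrm DC_I^{\mathcal T}\Lambda\|,\qquad \xi_J^I=\nabla J+\mathrm DC_I^{\mathcal T}\Lambda_I,$$

$$\xi_C^I=\mathrm DC_I^{\mathcal T}(\mathrm DC_I\mathrm DC_I^{\mathcal T})^{-1}C_I,\qquad F_I=-\alpha_J\xi_J^I-\alpha_C\xi_C^I .$$

Multipliers are extended by zero outside $I$. With these notations, $\xi_J=\xi_J^{\widetilde I(x)}$ and (1.2) reads $\dot x=F_{\widetilde I(x)}(x)$.

The optimality conditions for $\Lambda_I=(\lambda,\mu)$ are $\mathrm Dg\,\xi_J^I=0$, $\mathrm Dh_i\,\xi_J^I\ge0$ and $\mu_i\mathrm Dh_i\,\xi_J^I=0$ for $i\in I$. With $\widehat I=\{i\in I\mid\mu_i>0\}$, they give, as in [9],

$$\xi_J^I=\Pi_{\widehat I}\nabla J,\qquad \mathrm DJ\,\xi_J^I=\|\xi_J^I\|^2,\tag{2.1}$$

$$\mathrm Dg\,F_I=-\alpha_Cg,\qquad \mathrm Dh_iF_I\le-\alpha_Ch_i\quad\text{for } i\in I,\text{ with equality for }i\in\widehat I.\tag{2.2}$$

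We measure optimality by the KKT residual

$$R(x)=v(x)+\inf_{\Lambda=(\lambda,\mu),\ \mu\ge0}\Big(\|\nabla J(x)+\mathrm DC(x)^{\mathcal T}\Lambda\|+\sum_i\mu_i|h_i(x)|\Big).$$

**Definition 1.** A set $K\subset V$ satisfies **(H)** if there are $\delta,\sigma,M>0$ such that, for every $x\in K$:

1. $v(x)\le M$, $J(x)\ge-M$, and the gradients of $J,g_j,h_i$ are bounded by $M$ and $M$-Lipschitz on the ball $B(x,\delta)$;
2. $\|\mathrm DC_A(x)^{\mathcal T}\Lambda\|\ge\sigma|\Lambda|$ for all $\Lambda$, where $A=\widetilde I_\delta(x)$.

*Remark 1.* If the gradients are locally Lipschitz, then (H) holds on every compact set where the constraints are qualified. The first condition follows from a finite covering. If the second failed along a sequence with $\delta,\sigma\to0$, qualification would fail at a limit point.

The notations $\lesssim$ and $O(\cdot)$ hide constants depending only on $p,q,\alpha_J,\alpha_C,\delta,\sigma,M$, except in asymptotic statements as $t$ or $n$ tends to infinity.

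**Lemma 1.** *Assume (H). There are $r\in(0,\delta]$ and $L>0$ such that, for $\bar x\in K$ and $A=\widetilde I_\delta(\bar x)$, the following properties hold on $B(\bar x,r)$.*

1. *$h_i<-\delta/2$ for $i\notin A$, and $\|\mathrm DC_A^{\mathcal T}\Lambda\|\ge\frac\sigma2|\Lambda|$ for all $\Lambda$.*
2. *For $I\subset A$, the maps $\Pi_I\nabla J$, $\Lambda_I$, $\xi_J^I$ and $F_I$ are bounded by $L$ and $L$-Lipschitz, and $\|\xi_C^I\|\le\frac2\sigma|C_I|$.*

*Moreover, the $r/2$-neighborhood $K'$ of $K$ satisfies (H), with other constants.*

*Proof.* (1) It suffices to take $Mr\le\delta/2$ and $M\sqrt{p+q}\,r\le\sigma/2$. The claim about $K'$ follows, with $\min(r,\delta)/2$ in place of $\delta$.

(2) The maps $C_I$, $G=\mathrm DC_I\mathrm DC_I^{\mathcal T}$ and $b=\mathrm DC_I\nabla J$ are bounded and Lipschitz, and $G\ge\sigma^2/4$. This settles the claims about $\Pi_I\nabla J$ and $\xi_C^I$. Next, $(G\Lambda_I+b)\cdot(\Lambda-\Lambda_I)\ge0$ for all $\Lambda\in\mathbb R^p\times\mathbb R_+^I$. The choice $\Lambda=0$ bounds $\Lambda_I$. Adding the inequalities at two points $x,x'$ gives

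$$\tfrac{\sigma^2}4|\Lambda_I(x)-\Lambda_I(x')|\le|G(x)-G(x')|\,|\Lambda_I(x')|+|b(x)-b(x')|.$$

The claims about $\xi_J^I$ and $F_I$ follow. □

### 2.2. Exact and approximate trajectories

**Definition 2.** An index set $I$ is *$\epsilon$-admissible* at $x$ if

$$\{i\mid h_i(x)>\epsilon\}\subset I\subset\{i\mid h_i(x)\ge-\epsilon\}.$$

Let $\epsilon(t)\ge0$ be nonincreasing. A locally absolutely continuous curve $x$ is an *$\epsilon$-trajectory* if there are measurable weights $\omega_I(t)\ge0$, with sum $1$, such that for a.e. $t$

$$\Big\|\dot x(t)-\sum_I\omega_I(t)F_I(x(t))\Big\|\le\epsilon(t).$$

Here $\omega_I(t)=0$ unless $I$ is $\epsilon(t)$-admissible at $x(t)$ and $F_I(x(t))$ is defined. When $\epsilon\equiv0$, we simply call $x$ a *trajectory*.

At a qualified point $x$, the $0$-admissible sets are exactly the values of $\widetilde I$ on open sets arbitrarily close to $x$. Trajectories are therefore the Filippov solutions of (1.2). They include all curves solving (1.2) almost everywhere. Section 6.1 shows that this wider notion is necessary.

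**Lemma 2.** *Assume (H), and let $x$ be an $\epsilon$-trajectory in $K$ with $\epsilon(0)\le\delta/2$. Set $\kappa=1+M/\alpha_C$, choose $\eta_0\ge\max\{v(x(0)),\kappa\epsilon(0)\}$, and define*

$$\eta(t)=\eta_0e^{-\alpha_Ct}+\kappa\alpha_C\int_0^te^{-\alpha_C(t-s)}\epsilon(s)\,\mathrm ds.\tag{2.3}$$

*Then $\eta$ is nonincreasing, $\eta\ge\kappa\epsilon$, and $v(x(t))\le\eta(t)$. Moreover, $\|\xi_C^I(x(t))\|\lesssim\eta(t)$ for every $\epsilon(t)$-admissible set $I$.*

*Proof.* Since $\epsilon$ is nonincreasing, (2.3) gives $\eta\ge\kappa\epsilon$. Hence $\dot\eta=-\alpha_C(\eta-\kappa\epsilon)\le0$.

Let $f$ be one of the functions $\pm g_j(x(t))$ or $h_i(x(t))$. Where $f>\eta$, the corresponding constraint belongs to $C_I$ for every admissible $I$. By (2.2), $\dot f\le-\alpha_Cf+M\epsilon$ there, so that $\dot f-\dot\eta\le-\alpha_C(f-\eta)<0$. As $f(0)\le\eta(0)$, we obtain $f\le\eta$.

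Finally, all components of $C_I(x(t))$ lie in $[-\eta(t),\eta(t)]$, and Lemma 1 applies. □

### 2.3. Global existence of the trajectories

**Proposition 1.** *Let $x_0\in V$ and assume (H) on $K=\{v\le v(x_0)\}$. There exists a trajectory $x:[0,\infty)\to V$ with $x(0)=x_0$. Every trajectory issued from $x_0$ has the following properties.*

1. *$g(x(t))=e^{-\alpha_Ct}g(x_0)$ and $h_i(x(t))^+\le e^{-\alpha_Ct}h_i(x_0)^+$ for all $i$. In particular, $x$ stays in $K$.*
2. *For a.e. $t$, $\frac{\mathrm d}{\mathrm dt}J(x(t))\le-\alpha_J\|\xi_J(x(t))\|^2+O(e^{-\alpha_Ct}v(x_0))$.*

*A constant curve in $K$ is a trajectory if and only if its value is a KKT point.*

*Proof.* (1) This follows from (2.2), applied to $h_i$ on the set of times where $h_i(x(t))>0$.

(2) Every $0$-admissible $I$ is contained in $\widetilde I(x)$, so $\|\xi_J^I\|\ge\|\xi_J\|$. We conclude with (2.1) and Lemma 2.

For a constant trajectory, (1) gives $v=0$ and then (2) gives $\xi_J=0$. Conversely, $F_{\widetilde I(x)}(x)=0$ at a KKT point.

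It remains to prove existence. Fix $\bar x\in K$ and $T_0=r/(2L)$. Let $x^k$ be the Euler polygon for (1.2) on $[0,T_0]$, issued from $\bar x$, with step $T_0/k$. It stays in $B(\bar x,r)$ and uses only subsets of $\widetilde I_\delta(\bar x)$. Let $\omega_I^k$ be the indicator function of the times at which it uses $I$. Along a subsequence, $\omega_I^k\rightharpoonup\omega_I$ weakly-$*$ in $L^\infty(0,T_0)$.

Let $x$ solve the Lipschitz equation $\dot x=\sum_I\omega_IF_I(x)$ with $x(0)=\bar x$. Then

$$\|x^k(t)-x(t)\|\le L\int_0^t\|x^k-x\|+\frac{L^2T_0^2}k+\sum_I\Big\|\int_0^t(\omega_I^k-\omega_I)F_I(x)\Big\|.$$

The last term tends to $0$ uniformly in $t$, because $F_I\circ x$ is a uniform limit of step functions. By Gronwall's lemma, $x^k\to x$ uniformly. No compactness in $V$ is needed.

If $I$ is not $0$-admissible at $x(t)$, this is witnessed by a strict inequality on some $h_i$. Then $\omega_I^k=0$ near $t$ for large $k$, and so $\omega_I=0$ a.e. near $t$. Thus $x$ is a trajectory. By (1), $x(T_0)\in K$, and the construction can be repeated with the same $T_0$. □

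## 3. A Lyapunov functional compatible with changes of the active set

In this section, (H) holds on $K$ and $x:[0,\infty)\to K$ is an $\epsilon$-trajectory with $\kappa\epsilon(0)\le\min\{\delta/2,M\}$. We define $\eta$ by (2.3) with $\eta_0=M$. We first compare length with displacement. We then attach a feasible point to $x(t)$, and finally average the values of $J$ at these points.

### 3.1. Projected gradients do not cancel

**Lemma 3.** *Let $n_1,\dots,n_m\in V$ satisfy $\sigma|\lambda|\le\|\sum\lambda_in_i\|\le M'|\lambda|$ for all $\lambda\in\mathbb R^m$. For $S\subset\{1,\dots,m\}$, let $P_S$ be the orthogonal projection onto $\{n_i\mid i\in S\}^\perp$. Then, for all $u\in V$ and all $t_S\ge0$,*

$$\sum_St_S\|P_Su\|\le\Gamma\,\Big\|\sum_St_SP_Su\Big\|,$$

*where $\Gamma=(1+\nu)^{m+1}$ and $\nu=(1+mM'^2/\sigma^2)^{1/2}$.*

*Proof.* List the sets with $P_Su\neq0$ as $S_1,\dots,S_N$, so that $r_k=\|P_{S_k}u\|$ is nonincreasing. Set $t_k=t_{S_k}$ and $Q_k=\bigcap_{j\ge k}S_j$.

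Write $u=u_0+\sum\lambda_in_i$ with $u_0$ orthogonal to all the $n_i$. For any $S$,

$$\|u_0\|^2+\sigma^2\sum_{i\notin S}\lambda_i^2\le\|P_Su\|^2\le\|u_0\|^2+M'^2\sum_{i\notin S}\lambda_i^2 .$$

Each $i\notin Q_k$ lies outside some $S_j$ with $j\ge k$, so $\sigma|\lambda_i|\le r_k$. Also, for $j\ge k$, the range of $P_{S_j}$ is contained in that of $P_{Q_k}$. Therefore

$$\|P_{Q_k}u\|\le\nu r_k,\qquad\langle P_{Q_k}u,P_{S_j}u\rangle=r_j^2\quad\text{for }j\ge k.\tag{3.1}$$

The sets $Q_k$ increase with $k$. Hence $\{1,\dots,N\}$ splits into at most $m+1$ consecutive blocks on which $Q_k$ is constant. Consider one block $B$. Let $\phi\ne0$ be the value of $P_{Q_k}u$ on $B$, and let $s$ be the sum of the $t_jr_j$ over the earlier blocks. With $w=\sum t_jP_{S_j}u$, (3.1) yields

$$\|\phi\|\,\|w\|\ge\langle\phi,w\rangle\ge\sum_{j\in B}t_jr_j^2-\|\phi\|s\ge\frac{\|\phi\|}\nu\sum_{j\in B}t_jr_j-\|\phi\|s.$$

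Thus $\sum_{j\in B}t_jr_j\le\nu(\|w\|+s)$. The quantity $\|w\|+s$ starts at $\|w\|$, and each block multiplies it by at most $1+\nu$. □

From now on, $\Gamma$ is the constant obtained for $m=p+q$ and $M'=M\sqrt{p+q}$. For a window length $T\in(0,1]$, to be fixed below, set

$$\ell(s)=\int_s^{s+T}\|\dot x(t)\|\,\mathrm dt,\qquad D(s)=\ell(s)+\eta(s).$$

Until $T$ is fixed, the hidden constants do not depend on it.

**Lemma 4.** *If $T$ is small enough, then for all $s\ge0$ we have $x([s,s+T])\subset B(x(s),r/2)$ and*

$$\ell(s)\le2\Gamma\|x(s+T)-x(s)\|+\eta(s).$$

*Proof.* The inclusion holds because $\|\dot x\|\le L+\delta$. By Lemma 1, all sets that are admissible during $[s,s+T]$ are contained in $A=\widetilde I_\delta(x(s))$.

For $S\subset A$, put $u_S=\Pi_S(x(s))\nabla J(x(s))$. By (2.1) and Lemma 1, each $\xi_J^I(x(t))$ differs by $O(\ell(s))$ from $u_S$, where $S$ is the set $\widehat I$ associated with $I$ at $x(t)$. Together with Lemma 2, this gives measurable weights $\widetilde\omega_S\ge0$, with sum $1$, such that

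$$\dot x(t)=-\alpha_J\sum_{S\subset A}\widetilde\omega_S(t)u_S+O(D(s))\quad\text{for a.e. }t\in[s,s+T].$$

Apply Lemma 3 to the gradients of the components of $C_A$ at $x(s)$, with $u=\nabla J(x(s))$ and $t_S=\alpha_J\int_s^{s+T}\widetilde\omega_S$. We obtain

$$\ell(s)\le\sum_St_S\|u_S\|+O(TD(s))\le\Gamma\|x(s+T)-x(s)\|+O(TD(s)).$$

For small $T$, the last term is at most $D(s)/2$, and the result follows. □

### 3.2. A feasible companion of the trajectory

Let $\Lambda(t)=\sum_I\omega_I(t)\Lambda_I(x(t))$. Its norm is at most $L$, and its inequality components $\mu_i(t)$ are nonnegative.

**Lemma 5.** *There is $\eta_*>0$ such that, at the times where $\eta(t)\le\eta_*$, one can choose $y(t)\in\Omega\cap B(x(t),r/2)$, measurably in $t$, with $\|y(t)-x(t)\|\lesssim\eta(t)$. For a.e. such $t$, the vector $\zeta(t)=\nabla J(y(t))+\mathrm DC(y(t))^{\mathcal T}\Lambda(t)$ has the following properties.*

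1. *$h_i(y(t))=0$ whenever $\mu_i(t)>0$. Moreover, $\|\xi_J(y(t))\|\le\|\zeta(t)\|$ and $\|\dot x(t)+\alpha_J\zeta(t)\|\lesssim\eta(t)$.*
2. *If $z\in\Omega$ and $y(t)$ lie in a common ball $B(\bar x,r)$ with $\bar x\in K$, then*
$$J(y(t))-J(z)\le\langle\zeta(t),y(t)-z\rangle+O(\|y(t)-z\|^2).$$

*Proof.* We omit $t$ and take $\eta_*\le\delta$. Let $A=\widetilde I_\delta(x)$ and $S=\widetilde I_\eta(x)\subset A$. Let $b$ be the vector obtained from $C_A(x)$ by setting to zero the components indexed by $A\setminus S$. By Lemma 2, $|b|\lesssim\eta$.

Let $W$ be the least norm right inverse of $\mathrm DC_A(x)$, so that $\|W\|\le1/\sigma$. For small $\eta_*$, the map

$$d\mapsto-W\big(b+C_A(x+d)-C_A(x)-\mathrm DC_A(x)d\big)$$

is a $\frac12$-contraction of the closed ball of radius $2|b|/\sigma<r/2$. Its fixed point $d$ depends measurably on $t$, being the limit of the Picard iterates.

The point $y=x+d$ satisfies $C_A(y)=C_A(x)-b$. Hence $g(y)=0$, $h_i(y)=0$ for $i\in S$, and $h_i(y)=h_i(x)<0$ for $i\in A\setminus S$. The other constraints are negative by Lemma 1, so $y\in\Omega$.

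(1) Since $\epsilon\le\eta$, every admissible set is contained in $S$. This proves the first claim, and the second follows from the definition of $\xi_J(y)$. The third follows from Lemma 2 and from $\zeta=\sum_I\omega_I\xi_J^I(x)+O(\eta)$.

(2) We have $J(y)=J(y)+\Lambda\cdot C(y)$ and $J(z)\ge J(z)+\Lambda\cdot C(z)$. The function $J+\Lambda\cdot C$ has a Lipschitz gradient on the ball, equal to $\zeta$ at $y$. Taylor's formula concludes. □

Set $\epsilon_*=\kappa^{-1}\min\{\delta/2,M,\eta_*/2\}$, and choose $t_*\ge0$ with $Me^{-\alpha_Ct_*}\le\eta_*/2$. From now on we assume $\epsilon(0)\le\epsilon_*$. Then $y(t)$ is defined for all $t\ge t_*$.

### 3.3. Dissipation of a time average of the objective function

For $s\ge t_*$, define the weighted average

$$E(s)=\frac2{T^2}\int_s^{s+T}(s+T-t)\,J(y(t))\,\mathrm dt.$$

**Proposition 2.** *There are $T,c_1,c_2>0$, depending only on $p,q,\alpha_J,\alpha_C,\delta,\sigma,M$, such that the following properties hold for $s\ge t_*$.*

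1. *$E$ is locally Lipschitz, $|E(s)-J(x(s))|\lesssim D(s)$, and almost everywhere*
$$\dot E\le-c_1D^2+c_2\eta^2.\tag{3.2}$$
2. *There is $z(s)\in\Omega$ such that*
$$\|z(s)-x(s)\|+\|\xi_J(z(s))\|\lesssim D(s),\qquad E(s)\le J(z(s))+O(D(s)^2).$$
3. *$R(x')\lesssim D(s)+\|x'-x(s)\|$ for all $x'\in B(x(s),r)$. This bound is achieved with a multiplier of norm at most $L$.*

*Proof.* Write $D=D(s)$, $\eta=\eta(s)$ and $\Delta=x(s+T)-x(s)$. For $t\in[s,s+T]$, the point $y(t)$ lies in $B(x(s),r)$ and $\|y(t)-x(s)\|\lesssim D$.

(1) The preceding bound gives $|E(s)-J(x(s))|\lesssim D$. Since $J\circ y$ is measurable and locally bounded, $E$ is locally Lipschitz, and for a.e. $s$

$$\dot E(s)=\frac2{T^2}\int_s^{s+T}\big(J(y(t))-J(y(s))\big)\,\mathrm dt.$$

Lemma 5, with $z=y(s)$, gives

$$\alpha_J\big(J(y(t))-J(y(s))\big)\le-\langle\dot x(t),x(t)-x(s)\rangle+O\big(\eta\|\dot x(t)\|+D^2\big).$$

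Integrating over $[s,s+T]$, we find

$$\tfrac12\alpha_JT^2\dot E(s)\le-\tfrac12\|\Delta\|^2+O(\eta D+TD^2).$$

Lemma 4 gives $D\le2\Gamma\|\Delta\|+2\eta$, whence $\frac12\|\Delta\|^2\ge D^2/(16\Gamma^2)-\eta^2/(2\Gamma^2)$. We now fix $T$ so small that Lemma 4 applies and the term $O(TD^2)$ is at most $D^2/(64\Gamma^2)$. By Young's inequality, the term $O(\eta D)$ is at most $D^2/(64\Gamma^2)+O(\eta^2)$. This proves (3.2).

(2) The times $t'\in[s,s+T]$ with $\|\dot x(t')\|\le\ell(s)/T$ form a set of positive measure. Choose one at which the conclusions of Lemma 5 hold, and put $z(s)=y(t')$. Then $\|\xi_J(z(s))\|\le\|\zeta(t')\|\lesssim D$. Moreover, by Lemma 5,

$$J(y(t))-J(z(s))\le O\big(\|\zeta(t)\|D+D^2\big),\qquad\int_s^{s+T}\|\zeta\|\lesssim D.$$

Averaging in $t$ gives the bound on $E(s)$.

(3) Use the multiplier $\Lambda(t')$ in the definition of $R$. At $z(s)$, the violation and the complementarity term vanish, and the remaining term is $\|\zeta(t')\|\lesssim D$. All three terms are Lipschitz on $B(x(s),r)$. □

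## 4. Behavior of the trajectories for large times

We recall the KL inequality and two classes of problems which satisfy it. We then prove the main theorem, and finally study the stabilization of the active set.

### 4.1. The Kurdyka–Łojasiewicz inequality

A *desingularizing function* is a continuous concave function $\varphi$ on some interval $[0,e_0)$, with $\varphi(0)=0$, which is $\mathcal C^1$ with $\varphi'>0$ on $(0,e_0)$.

**Definition 3.** Problem (1.1) satisfies the *KL inequality* at a qualified KKT point $x^*$ if there is a desingularizing function $\varphi$ such that

$$\varphi'\big(J(y)-J(x^*)\big)\,\|\xi_J(y)\|\ge1$$

for all $y\in\Omega$ near $x^*$ with $J(y)>J(x^*)$. It has *exponent* $\theta\in[1/2,1)$ if one can take $\varphi(e)=ce^{1-\theta}$. We then set $\beta_\theta=(1-\theta)/(2\theta-1)\in(0,+\infty]$.

Only feasible points enter this definition.

**Lemma 6.** *Let $x^*$ be a qualified KKT point with multiplier $\Lambda^*=(\lambda^*,\mu^*)$, near which the gradients are Lipschitz. The KL inequality holds at $x^*$ in each of the following cases.*

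1. *$V$ is finite-dimensional, and $J,g,h$ are definable near $x^*$ in one o-minimal structure.*
2. *$J,g,h$ are real analytic near $x^*$, and the Hessian of $J+\Lambda^*\cdot C$ at $x^*$ is a Fredholm operator. In this case the inequality has an exponent.*

*Proof.* We use two published results about a function $f$ near a critical point $w^*$. They provide a desingularizing function with $\varphi'(f-f(w^*))\|\nabla f\|\ge1$ at the nearby points where $f>f(w^*)$. The first applies when $f$ is $\mathcal C^1$ and definable in finite dimension [14, 3]. The second applies when $f$ is analytic on a Hilbert space with a Fredholm Hessian at $w^*$, and it gives $\varphi(e)=ce^{1-\theta}$ with $\theta\in[1/2,1)$ [7, 22].

For $\{i\mid\mu_i^*>0\}\subset I\subset\widetilde I(x^*)$, the function $\mathcal L_I(x,\Lambda)=J(x)+\Lambda\cdot C_I(x)$ has the critical point $(x^*,\Lambda^*)$, with value $J(x^*)$. One of the two results applies to it. Indeed, in case (2), its Hessian is a finite rank perturbation of a Fredholm operator. Let $\varphi_I$ be the resulting function.

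Let $y\in\Omega$ be close to $x^*$, and let $I=\widetilde I(y)\subset\widetilde I(x^*)$. At $(y,\Lambda_I(y))$, the function $\mathcal L_I$ has value $J(y)$ and gradient $(\xi_J(y),0)$. By qualification,

$$|\Lambda_I(y)-\Lambda^*|\le c\big(\|\xi_J(y)\|+\|y-x^*\|\big).$$

Hence there is $c_0>0$ such that, if $\|\xi_J(y)\|\le c_0$, the set $I$ is one of those above and the inequality for $\mathcal L_I$ applies. The function $\varphi(e)=e/c_0+\sum_I\varphi_I(e)$ then works for all $y$. In case (2), $\varphi'(e)\le ce^{-\theta}$ near $0$, where $\theta$ is the largest of the exponents. □

### 4.2. Convergence and finite length

**Theorem 1.** *Assume (H), and let $x:[0,\infty)\to K$ be an $\epsilon$-trajectory with $\epsilon(0)\le\epsilon_*$. Accumulation points are understood in the norm topology.*

1. *For all $t\ge0$,*
$$\int_0^tR(x(s))^2\,\mathrm ds\lesssim1+J(x(0))^++\int_0^t\epsilon(s)^2\,\mathrm ds.$$
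2. *If $\int_0^\infty\epsilon^2<\infty$, then $R(x(t))\to0$, $J(x(t))$ converges, and every accumulation point of $x$ is a KKT point.*
3. *If $\int_0^\infty\epsilon<\infty$ and the KL inequality holds at one accumulation point $x^*$, then $\int_0^\infty\|\dot x\|<\infty$ and $x(t)\to x^*$.*
4. *Assume in (3) that the inequality has exponent $\theta$ and that $\epsilon(t)=O(t^{-1-\beta})$ for some $\beta>0$. Then*
$$\|x(t)-x^*\|\le\int_t^\infty\|\dot x\|=O\big(t^{-\min\{\beta,\beta_\theta\}}\big).$$
*If $\epsilon\equiv0$, the rate is $O(t^{-\beta_\theta})$ for $\theta>1/2$, and it is exponential for $\theta=1/2$.*

*Proof.* (1) Young's convolution inequality and (2.3) give

$$\int_0^t\eta^k\lesssim1+\int_0^t\epsilon^k,\qquad k=1,2.$$

By Proposition 2, $E\ge-O(1)$ and $E(t_*)\le J(x(0))+O(1)$. Integrating (3.2), we get

$$\int_{t_*}^tD^2\lesssim1+J(x(0))^++\int_0^t\epsilon^2\qquad(t\ge t_*).\tag{4.1}$$

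We have $R(x(s))\lesssim D(s)$ for $s\ge t_*$, and $R\le2M$ on $K$. The claim follows.

(2) Here $\eta\to0$. The function $\ell$ is Lipschitz, and it is square integrable by (4.1). Hence $D\to0$ and $R(x(s))\to0$. The multipliers in Proposition 2(3) are bounded, so the KKT conditions pass to the limit at every accumulation point. Such a point is qualified by Lemma 1.

Put $u(s)=c_2\int_s^\infty\eta^2$. The function $E+u$ is nonincreasing and bounded from below. Therefore $E(s)$ converges, and $J(x(s))$ has the same limit.

(3) Point (2) applies, and the limit of $J(x(s))$ is $J^*=J(x^*)$. Set $G=E-J^*+u$. Then $G\to0$ and

$$\dot G\le-c_1D^2<0,\tag{4.2}$$

so $G>0$. By Proposition 2(2), there is a constant $c_3$ such that

$$G\le\big(J(z)-J^*\big)+c_3D^2+u.\tag{4.3}$$

We build a desingularizing function for the last term. As $\eta$ is positive and continuous, $u$ is a decreasing $\mathcal C^1$ bijection from $[t_*,\infty)$ onto $(0,u(t_*)]$. Define $\chi$ by

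$$\chi(u(s))=c_2\int_s^\infty\eta,\qquad\chi(0)=0.$$

It is finite and continuous because $\eta$ is integrable. Since $\chi'(u(s))=1/\eta(s)$ and $\eta$ is nonincreasing, $\chi$ is concave.

Choose $\rho>0$ such that the KL inequality holds in $B(x^*,2\rho)$. Let $s$ be large, with $\|x(s)-x^*\|\le\rho$. Then $z(s)\in B(x^*,2\rho)$. One of the three terms on the right of (4.3) is at least $G/3$.

- If $J(z)-J^*\ge G/3$, then $1\le\varphi'(G/3)\|\xi_J(z)\|\lesssim\varphi'(G/3)D$.
- If $c_3D^2\ge G/3$, then $1\lesssim G^{-1/2}D$.
- If $u\ge G/3$, then $1=\chi'(u)\eta\le\chi'(G/3)D$.

In all cases, the function $\psi(e)=\varphi(e/3)+\sqrt e+\chi(e/3)$ satisfies $1\lesssim\psi'(G)D$. With (4.2), this gives $D\lesssim-\frac{\mathrm d}{\mathrm ds}\psi(G)$.

Suppose that $s_1$ is large and that $\|x-x^*\|\le\rho$ on $[s_1,s_2]$. By Fubini's theorem,

$$\int_{s_1}^{s_2}\|\dot x\|\le\ell(s_1)+\frac1T\int_{s_1}^{s_2}\ell\le\ell(s_1)+c_4\psi(G(s_1)).\tag{4.4}$$

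Since $x^*$ is an accumulation point, we can choose $s_1$ with

$$\|x(s_1)-x^*\|+\ell(s_1)+c_4\psi(G(s_1))<\rho.$$

Then $x$ never reaches the boundary of $B(x^*,\rho)$ after $s_1$, and (4.4) holds with $s_2=\infty$. The length is finite, and the limit is $x^*$.

(4) An $\epsilon$-trajectory remains one when $\epsilon$ is increased. We may thus assume $\epsilon(t)=\min\{\epsilon_*,ct^{-1-\beta}\}$. Then $\eta\asymp s^{-1-\beta}$ and $u\asymp s^{-1-2\beta}$. Hence $u^\vartheta=O(\eta)$ with $\vartheta=(1+\beta)/(1+2\beta)$, and $\beta_\vartheta=\beta$. If $\epsilon\equiv0$, we keep $\eta=Me^{-\alpha_Cs}$, and the same bound holds with $\vartheta=1/2$.

Let $\bar\theta=\max\{\theta,\vartheta\}$. The three cases above now give $G^{\bar\theta}=O(D)$. By (4.2), for some $c>0$ and all large $s$,

$$\dot G\le-cG^{2\bar\theta},\qquad-\frac{\mathrm d}{\mathrm ds}G^{1-\bar\theta}\ge cD.$$

The first inequality gives $G=O(s^{-1/(2\bar\theta-1)})$, or exponential decay if $\bar\theta=1/2$. The second gives

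$$\int_{s+T}^\infty\|\dot x\|\le\frac1T\int_s^\infty D=O\big(G(s)^{1-\bar\theta}\big).$$

This is the announced rate, since $\beta_{\bar\theta}=\min\{\beta_\theta,\beta_\vartheta\}$. □

*Remark 2.* Suppose that $V$ is finite-dimensional, that the data are analytic, and that $\{v\le v(x_0)\}$ is compact with qualified constraints. Then Remark 1, Proposition 1, Lemma 6 and Theorem 1 all apply. For any $\alpha_J,\alpha_C>0$, trajectories issued from $x_0$ exist, and each of them converges to a KKT point with finite length.

*Remark 3.* The condition on $\epsilon$ in Theorem 1(3) cannot be weakened. Take $V=\mathbb R$, $J=0$ and no constraints. Then $x(t)=\sin\int_0^t\epsilon$ is a bounded $\epsilon$-trajectory, and it does not converge when $\int_0^\infty\epsilon=\infty$.

### 4.3. Stabilization of the active set

The next result parallels the classical identification property of gradient projection methods [4]. It shows that, under strict complementarity, the constancy assumption of [9] holds automatically after a finite time.

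**Proposition 3.** *Assume (H). Let a trajectory in $K$ converge to a KKT point $x^*$ whose multipliers satisfy $\mu_i^*>0$ for all $i\in A=\widetilde I(x^*)$. Then, for large $t$, $\widetilde I(x(t))=A$ and $x$ is a $\mathcal C^1$ solution of (1.2).*

*Proof.* Near $x^*$, the $0$-admissible sets are subsets of $A$. Put $H=\sum_{i\in A}\mu_i^*h_i$. The KKT conditions, (2.1) and (2.2) give

$$\mathrm DH(x^*)F_I(x^*)=\alpha_J\|\xi_J^I(x^*)\|^2.$$

This number is positive for $I\subsetneq A$, by uniqueness of the multiplier. So $\mathrm DH\,F_I\ge c>0$ near $x^*$ for all such $I$. The inequality components of $\Lambda_A$ are positive near $x^*$, so (2.2) gives $\mathrm DH\,F_A=-\alpha_CH$ there.

Along the trajectory, $\dot h_i\le-\alpha_Ch_i$ for a.e. $t$ such that $h_i\ge0$. This follows from (2.2) where $h_i>0$, and from the fact that $\dot h_i=0$ a.e. where $h_i=0$.

Let $P=\sum_{i\in A}\mu_i^*\min\{h_i,0\}\le0$. Where $P<0$, the set $A$ is not admissible. For large $t$, we therefore have $\dot P\ge\dot H\ge c$ a.e. on $\{P<0\}$. Hence $P$ reaches $0$ in finite time and stays there, which means that $\widetilde I(x(t))=A$.

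From then on $H\ge0$, and

$$-\alpha_CH\ge\dot H\ge-\alpha_C\omega_AH+c(1-\omega_A)\ge-\alpha_CH+c(1-\omega_A).$$

Thus $\omega_A=1$ a.e., and $\dot x=F_A(x)$. □

## 5. Application to the discrete scheme

Let $(d_n)$ be a nonincreasing sequence. We consider iterations

$$x_{n+1}=x_n+\tau_n\big(F_{I_n}(x_n)+e_n\big),\qquad0<\tau_n\le d_n,\quad\|e_n\|\le d_n,\quad\sum_n\tau_n=\infty,\tag{5.1}$$

where $I_n$ is any $d_n$-admissible set at $x_n$. The basic scheme of [9] corresponds to $I_n=\widetilde I(x_n)$ and $e_n=0$. Dividing the step by a bounded factor, as in Algorithm 1 of [9], preserves the form (5.1).

The variant in Section 4.2 of [9] is also covered when its tolerances are at most $d_n$. It solves the dual problem on an enlarged set of constraints, and it computes the range step on the union $I^*$ of $\widetilde I(x_n)$ and the support of the resulting multiplier. That multiplier is also optimal for $I^*$, so the direction used is exactly $F_{I^*}(x_n)$.

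**Corollary 1.** *Assume (H), let the iterates (5.1) lie in $K$, and let $d_0$ be small enough in terms of $p,q,\alpha_J,\alpha_C,\delta,\sigma,M$.*

1. *For all $N$, $\ \sum_{n<N}\tau_nR(x_n)^2\lesssim1+J(x_0)^++\sum_{n<N}\tau_nd_n^2$.*
2. *If $\sum\tau_nd_n^2<\infty$, then $R(x_n)\to0$ and every accumulation point is a KKT point.*
3. *If $\sum\tau_nd_n<\infty$ and the KL inequality holds at one accumulation point $x^*$, then $\sum\|x_{n+1}-x_n\|<\infty$ and $x_n\to x^*$.*
4. *Assume in (3) that the inequality has exponent $\theta$ and that $\tau_n\asymp d_n\asymp n^{-\gamma}$ with $1/2<\gamma<1$. Then*
$$\sum_{k\ge n}\|x_{k+1}-x_k\|=O\big(n^{-\min\{2\gamma-1,\,(1-\gamma)\beta_\theta\}}\big).$$

*If $K=\{v\le v_0\}$ with $v_0>v(x_0)$, the iterates automatically lie in $K$ when $d_0$ is also small in terms of $v_0$.*

*Proof.* Let $t_n=\sum_{k<n}\tau_k$, and let $x(t)$ be the piecewise affine curve with $x(t_n)=x_n$. On $[t_n,t_{n+1})$ we have $\|x(t)-x_n\|\lesssim d_n$. By Lemma 1, $x$ is therefore an $\epsilon$-trajectory in $K'$, with $\epsilon(t)=cd_n$ on that interval for a suitable constant $c\ge1$. Moreover,

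$$\int_0^{t_N}\epsilon^k=c^k\sum_{n<N}\tau_nd_n^k,\qquad k=1,2.$$

Proposition 2(3), applied on $K'$ with $x'=x_n$, gives $R(x_n)\lesssim D(s)$ for $s\in[t_n,t_{n+1})$ with $s\ge t_*$. Point (1) then follows from (4.1). Points (2) and (3) follow from Theorem 1.

For (4), we have $t_n\asymp n^{1-\gamma}$, and Theorem 1(4) applies with $\beta=(2\gamma-1)/(1-\gamma)$.

For the last claim, suppose $x_0,\dots,x_n\in K$. Lemma 2, applied in $K'$ on $[0,t_{n+1}]$, gives $v(x_{n+1})\le\max\{v(x_0),O(d_0)\}\le v_0$. We conclude by induction. □

*Remark 4.* With a constant step $\tau_n=d_n=\tau$, point (1) gives

$$\min_{n<N}R(x_n)\lesssim\Big(\frac{1+J(x_0)^+}{N\tau}\Big)^{1/2}+\tau .$$

The error caused by the discontinuities is thus at most linear in the step.

## 6. Illustrations on academic test cases

The following examples show the limits of the above results. In all of them, $V=\mathbb R^2$ with coordinates $x=(a,b)$, and $\alpha_J=\alpha_C=1$.

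### 6.1. Test case 1: classical solutions may fail to exist or to be unique

Take $J=|x|^2/4$, $g=a$ and $x_0=(1,1)$, so that $F_\emptyset=(-a,-b/2)$.

For the constraint $h=b-a$, we find $F_{\{1\}}=(-a,-3b/2)$ near $x_0$. There $\mathrm Dh\,F_\emptyset>0>\mathrm Dh\,F_{\{1\}}$. Along a curve solving (1.2) almost everywhere, $|h|$ could not increase, so $h$ would vanish for small times. This contradicts $\dot h=\mathrm Dh\,F_{\{1\}}<0$. No such curve exists, whereas $e^{-t}(1,1)$ is a trajectory with weights $1/2,1/2$.

For the constraint $h=a-b$, we find $F_{\{1\}}=-x$ when $b>0$. Both $e^{-t}(1,1)$ and $(e^{-t},e^{-t/2})$ solve (1.2) for all $t>0$. This is why our results are stated for every trajectory.

### 6.2. Test case 2: an active set which oscillates forever

Take $J=|x|^2/2$ and $h=b-\phi(a)$, where $\phi(a)=e^{-1/a^2}\sin^2(1/a)$ and $\phi(0)=0$. Since $\phi'$ vanishes wherever $\phi$ does, $x(t)=(e^{-t},0)$ solves (1.2) at all times. The constraint is saturated exactly when $e^t\in\pi\mathbb Z$. Hence strict complementarity cannot be dropped from Proposition 3, even for smooth data and a strongly convex objective.

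### 6.3. Test case 3: optimality of the condition on the step size

Consider the polynomial problem

$$\min\ J=b+\frac{a^2}2+\frac{a^4}4\quad\text{s.t.}\quad h=-b-\frac{a^2}2\le0.\tag{6.1}$$

The constraint is qualified everywhere. The only KKT point is the origin, with multiplier $1$. In the interior of $\Omega$ we have $\|\xi_J\|\ge1$. On its boundary, $J=a^4/4$ and $\|\xi_J\|=|a|^3/\sqrt{1+a^2}$. The KL inequality therefore holds with $\theta=3/4$, that is $\beta_\theta=1/2$.

**Proposition 4.** *Apply (5.1) to (6.1) with $x_0=(1,-1/2)$, $I_n=\widetilde I(x_n)$, $e_n=0$ and $\tau_n=\tau_0(n+1)^{-\gamma}$, where $0<\tau_0\le1/5$ and $0\le\gamma<1$. The iterates are bounded, and the following properties hold.*

1. *If $\gamma\le1/2$, then $\sum\|x_{n+1}-x_n\|=\infty$. If $\gamma=0$, some accumulation point is not a KKT point.*
2. *If $\gamma>1/2$, there is $c>0$ such that, for large $n$,*
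$$\sum_{k\ge n}\|x_{k+1}-x_k\|\ge c\max\Big\{\frac{n^{1-2\gamma}}{\log n},\ n^{-(1-\gamma)/2}\Big\}.$$
*Thus the rate of Corollary 1(4) is attained up to a logarithm.*

*Proof.* Write $x_n=(a_n,b_n)$ and $h_n=h(x_n)$. Call step $n$ *free* if $h_n<0$. A free step has length at least $\tau_n$, and

$$a_{n+1}=a_n\big(1-\tau_n(1+a_n^2)\big),\qquad h_{n+1}=h_n+\tau_n(1+a_n^2+a_n^4)-\tfrac12(a_{n+1}-a_n)^2.$$

Call it *constrained* if $h_n\ge0$. The multiplier is then positive, since $\langle\nabla J,\nabla h\rangle<0$, and

$$a_{n+1}=a_n\Big(1-\tau_n\frac{a_n^2-h_n}{1+a_n^2}\Big),\qquad h_{n+1}=(1-\tau_n)h_n-\tfrac12(a_{n+1}-a_n)^2.\tag{6.2}$$

By induction, $0<a_n\le1$ and $-1\le h_n\le3/5$. Indeed, a free step decreases $a_n$ and gives $h_n\le h_{n+1}\le3\tau_n$. A constrained step gives $-\tau_n^2/2\le h_{n+1}\le h_n$. It increases $a_n$ only if $a_n^2<3/5$, and then $a_{n+1}\le\sqrt{3/5}\,(1+3/25)<1$.

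Assume now that

$$\sum_{n\text{ free}}\tau_n<\infty.\tag{6.3}$$

A constrained step gives $a_{n+1}\ge a_n(1-\tau_na_n^2)$, hence $a_{n+1}^{-2}\le a_n^{-2}+3\tau_n$. A free step multiplies $a_n^{-2}$ by $1+O(\tau_n)$. By (6.3), with $c>0$ denoting various constants,

$$a_n\ge c\,n^{-(1-\gamma)/2}.\tag{6.4}$$

Suppose that steps $k$ and $k+1$ are both constrained. Then $h_k\ge\frac12(a_{k+1}-a_k)^2$ by (6.2). Moreover, either $h_k>a_k^2/2$ or $|a_{k+1}-a_k|\ge\tau_ka_k^3/4$. In both cases,

$$h_k\ge\tau_k^2a_k^6/32\ge ck^{-3}.$$

On the other hand, if all steps from $j$ to $k$ are constrained and $n\le j\le k<2n$, then (6.2) gives $h_k\le e^{-(k-j)\tau_{2n}}$. So a run of constrained steps within $[n,2n)$ contains $O(n^\gamma\log n)$ indices. For large $n$, this range therefore contains at least $cn^{1-\gamma}/\log n$ free steps, and

$$\sum_{n\le k<2n,\ k\text{ free}}\tau_k\ge c\,\frac{n^{1-2\gamma}}{\log n}.\tag{6.5}$$

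(1) If $\gamma\le1/2$, summing (6.5) over $n=2^j$ contradicts (6.3). Hence (6.3) is false, and the length is infinite. If $\gamma=0$, infinitely many steps have length at least $\tau_0$. The bounded sequence $(x_n)$ then has an accumulation point other than the origin.

(2) Corollary 1, applied from a large index on, shows that the length is finite and that $x_n\to0$. Thus (6.3) holds, and the claim follows from (6.4) and (6.5). □

## 7. Conclusion and perspectives

Under assumption (H), the null space gradient flow exists globally and its KKT residual tends to zero, whatever the changes of the active set. When a KL inequality holds at an accumulation point, the trajectories converge with finite length. So do the iterates of the explicit scheme, for nonincreasing steps that are square summable but not summable. Among power laws $n^{-\gamma}$, this condition for finite length cannot be relaxed.

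Several questions remain open. We have kept the linear independence of the constraint gradients, which the definition of $\xi_C$ requires, and the constant $\Gamma$ grows at least exponentially with the number of constraints. Our estimates concern the scheme of [9] and do not improve on the iteration complexity of other algorithms. Finally, an extension to manifolds of shapes would require handling retractions and variable metrics.

## References

[1] A. Allibhoy and J. Cortés, *Control-barrier-function-based design of gradient flows for constrained nonlinear programming*, IEEE Trans. Automat. Control, 69 (2024); arXiv:2204.01930.

[2] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, Birkhäuser, 2005.

[3] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

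[4] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.

[5] R. Chill and S. Mildner, *The Kurdyka–Łojasiewicz–Simon inequality and stabilisation in nonsmooth infinite-dimensional gradient systems*, arXiv:1609.09337.

[6] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[7] P. M. N. Feehan and M. Maridakis, *Łojasiewicz–Simon gradient inequalities for analytic and Morse–Bott functions on Banach spaces*, J. Reine Angew. Math., 765 (2020), pp. 35–67.

[8] F. Feppon, *Density-based topology optimization with the Null Space Optimizer: a tutorial and a comparison*, Struct. Multidiscip. Optim., 67 (2024).

[9] F. Feppon, G. Allaire, and C. Dapogny, *Null space gradient flows for constrained optimization with applications to shape optimization*, ESAIM: COCV, 26 (2020), article 90.

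[10] A. F. Filippov, *Differential equations with discontinuous righthand sides*, Kluwer, 1988.

[11] F. Goyens and F. Feppon, *The Riemannian landing method: from projected gradient flows to SQP*, arXiv:2603.24309.

[12] A. Hauswirth, S. Bolognani, and F. Dörfler, *Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization*, arXiv:1809.04831.

[13] S.-Z. Huang and P. Takáč, *Convergence in gradient-like systems which are asymptotically autonomous and analytic*, Nonlinear Anal., 46 (2001), pp. 675–698.

[14] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[15] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, arXiv:2511.06868.

[16] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata, 38 (1991), pp. 211–227.

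[17] M. Muehlebach and M. I. Jordan, *On constraints in first-order optimization: a view from non-smooth dynamical systems*, J. Mach. Learn. Res., 23 (2022); arXiv:2107.08225.

[18] M. Muehlebach and M. I. Jordan, *Accelerated first-order optimization under nonlinear constraints*, arXiv:2302.00316.

[19] S. Schechtman, D. Tiapkin, M. Muehlebach, and É. Moulines, *Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold*, Proceedings of COLT, 2023.

[20] J. Schropp and I. Singer, *A dynamical systems approach to constrained minimization*, Numer. Funct. Anal. Optim., 21 (2000), pp. 537–551.

[21] Q. Shi and X. Wang, *Adaptive directional decomposition methods for nonconvex constrained optimization*, preprint, 2025.

[22] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math., 118 (1983), pp. 525–571.

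[23] K. Tanabe, *A geometric method in nonlinear programming*, J. Optim. Theory Appl., 30 (1980), pp. 181–210.

[24] H. Yamashita, *A differential equation approach to nonlinear programming*, Math. Programming, 18 (1980), pp. 155–168.
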